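# A Short Proof of the Threshold Structure of Unified Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

When two diseases compete for a patient's remaining lifetime, the value of screening for one depends on the risk of the other. Narter, Hüyük, van der Schaar and Tekin (2025) showed that the optimal referral decision is then a threshold rule whose boundary has three pieces. They assume that one indifference curve decreases and that it meets another exactly once. We give a short, self-contained proof of their theorem from one identity and two sign lemmas. The proof also shows that the unique-intersection hypothesis follows from the monotonicity hypothesis. An example shows that the latter cannot simply be deleted.

## 1. Introduction

A screening program with a limited budget must decide whom to refer for which test. With several diseases these decisions interact, because preventing one adverse event helps only a patient who survives the others. For instance, two screenings may be worth their joint cost although neither is worth its cost alone.

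Narter et al. (2025) formalize this as a referral problem. Their main theorem, Proposition 4.5 of their paper, concerns two diseases with risks $x_1,x_2$. It says that disease 1 is screened exactly when $x_1>\zeta_1(x_2)$, where $\zeta_1$ follows three indifference curves $b_\perp,b_\equiv,b_\top$ in turn and attains its minimum at both ends of $[0,1]$. The same holds for disease 2.

In this paper we prove that theorem by tracking only the signs of payoff differences. Three observations shorten the argument.

1. The net gain from screening, *divided by the risk*, is monotone term by term. One lemma then handles both $b_\perp$ and $b_\top$, and we never need to prove that expected cost is monotone.
2. The sign of the gain from joint screening is found by moving to a corner of the risk square.
3. An intersection of $b_\equiv$ and $b_\top$ is a three-way tie, so it also lies on an increasing indifference curve of the other disease. It is therefore unique. Narter et al. assume this uniqueness and support it by simulation.

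## 2. Related Work

The only earlier proof we know is in Appendices B.1–B.6 of Narter et al. (2025). The model, the Lagrangian reduction, the product formula for survival and the conclusions of our Lemma 4.2 are theirs. Our Proposition 4.1 is a numerical form of their Boolean rule, and they also combine boundaries by taking the larger or the smaller. We prove everything that we use. Table 1 compares the two arguments.

*Table 1: Comparison of the proofs.*

| Step | Narter et al. (2025) | This work |
|---|---|---|
| Payoffs, $b_\perp$ and $b_\top$ | Six auxiliary lemmas and two boundary lemmas | One formula and one lemma |
| Expected cost | Shown monotone by comparing stopping probabilities with and without disease | Monotonicity not needed |
| Comparing four actions | Eight-row truth table | Two cases |
| $b_\equiv$ meets $b_\perp$ once | Cases on the infinite values of $b_\equiv$ | Intermediate value theorem |
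| $b_\equiv$ meets $b_\top$ once | Assumed | Proved in the same step |

Complementarity of health interventions under competing risks was studied by Dow et al. (1999). Gentzkow (2007) describes the four choice regions for two complementary goods. Increasing differences (Topkis, 1978) and single crossing (Milgrom & Shannon, 1994) are the standard ideas behind our sign arguments. Quah & Strulovici (2012) develop the use of monotone ratios to obtain single crossing of a sum. In a different screening model with one risk score, Cortes-Gomez et al. (2026) show that the optimal screening set is an interval.

## 3. Problem Formulation

### 3.1. The Unified Screening Problem

**Diseases and Risks.** The risk vector $x$ is uniform on $[0,1]^2$. Disease $n\in\{1,2\}$ is present ($\Theta_n=1$) with probability $x_n$. If present, it causes an adverse event at a time $T_n\in\mathbb N_+$ with distribution function $F_n$. Otherwise $T_n=\infty$. Let $Y_n$ denote its screening samples. Given $x$, the two triples $(\Theta_n,T_n,Y_n)$ are independent. The law of $(T_n,Y_n)$ given $\Theta_n$ does not depend on $x$.

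**Screening and Diagnosis.** Fix an integer horizon $T_0\ge2$. The program for disease $n$ has a fixed schedule of at least two samples in $[0,T_0)$, the first at time $0$. It stops at $T_n$ or upon diagnosis. The diagnosis time $t_n^*$ is the first sampling time at which
$$x_n(1-\gamma_n)\,\mathrm{LR}_n\ \ge\ (1-x_n)\gamma_n, \tag{1}$$
or $\infty$ if there is none. Here $\gamma_n\in(0,1)$ is fixed to meet the false-positive limit, and $\mathrm{LR}_n$ is the likelihood ratio of the samples so far. The law of a sample under $\Theta_n=1$ is absolutely continuous with respect to its law under $\Theta_n=0$. As in Narter et al. (2025, before Lemma B.7), each sample after the first costs $c_n>0$.

**Objective.** Let $T^*$ be the first adverse event not strictly preceded by a diagnosis of its disease. An unscreened disease is never diagnosed. The reward is $\min\{T_0,T^*\}$.

### 3.2. The Referral Problem

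Actions $a=1,2,3,4$ screen for neither disease, disease 1 only, disease 2 only, and both. Let $r_{a,x}$ and $m_{a,x}$ be the expected reward and cost. We choose probabilities $q(a|x)$ to
$$\text{maximize } R(q)=\int\sum_a q(a|x)\,r_{a,x}\,dx\quad\text{subject to}\quad M(q)=\int\sum_a q(a|x)\,m_{a,x}\,dx\le B, \tag{2}$$
where $B>0$. Throughout, we keep Assumptions B.2 and B.8 of Narter et al.

**Assumption 3.1.**

1. Given $\Theta_n=1$, the support of $T_n$ is $\{1,\dots,T_0\}$.
2. Under screening, $\mathbb P\{t_n^*<t,\ T_n=t\mid\Theta_n=1,x_n\}>0$ for $x_n>0$ and $t$ in this support.
3. The differences $r_{i,x}-r_{j,x}$ and $m_{i,x}-m_{j,x}$ are continuous in $x$.

## 4. The Optimal Referral Decision

There is a multiplier $\lambda\ge0$ such that, for almost every $x$, an optimal $q$ uses only actions maximizing $\kappa_a(x)=r_{a,x}-\lambda m_{a,x}$. Appendix A.1 proves this and settles the case $\lambda=0$, in which all thresholds are zero. From now on $\lambda>0$. Put
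$$\Delta_{i,j}=\kappa_i-\kappa_j,\qquad G_1=\max\{\kappa_2,\kappa_4\}-\max\{\kappa_1,\kappa_3\}.$$
The optimal referral decision for disease 1 is $\rho_1^*=\mathbb 1\{G_1>0\}$. Exchanging the diseases defines $\rho_2^*$.

**Proposition 4.1.** $G_1=\max\{\Delta_{2,1},\min\{\Delta_{4,1},\Delta_{4,3}\}\}$.

The *boundary* of a gap $\Delta$ at $x_2$ is $+\infty$ if $\Delta(\cdot,x_2)$ is everywhere negative, $-\infty$ if it is everywhere positive, and its zero set otherwise. We identify a singleton with its element. Let $b_\perp,b_\equiv,b_\top$ be the boundaries of $\Delta_{2,1},\Delta_{4,1},\Delta_{4,3}$. Exchanging the diseases gives the boundaries $b'_\perp,b'_\equiv,b'_\top$ of $\Delta_{3,1},\Delta_{4,1},\Delta_{4,2}$, which depend on $x_1$.

We write $f\sim g$ when $f$ and $g$ have the same sign (negative, zero or positive).

**Lemma 4.2.** *The boundaries $b_\perp,b_\top$ are continuous functions from $[0,1]$ to $(0,1)$, and*
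$$\Delta_{2,1}(x)\sim x_1-b_\perp(x_2),\qquad \Delta_{4,3}(x)\sim x_1-b_\top(x_2).$$
*Moreover, $b_\perp$ is strictly increasing, and*
$$b_\perp(0)=b_\top(0)=b_\top(1)\le b_\top(x_2)\le b_\perp(x_2), \tag{3}$$
*with the last inequality strict for $x_2>0$. The same holds with the diseases exchanged.*

The remaining statements use the following condition.

> **(M)** The boundary $b_\equiv$ is single-valued, and is non-increasing on the set where it is finite.

Narter et al. assume single-valuedness in their Lemma 4.3 and monotonicity in their Proposition 4.5.

**Lemma 4.3.** *Under (M), $\Delta_{4,1}(x)\sim x_1-b_\equiv(x_2)$.*

Together these give the main theorem.

**Theorem 4.4.** *Assume (M). Then $b_\equiv$ meets $b_\perp$ at exactly one point $x_{2\perp}$ and meets $b_\top$ at exactly one point $x_{2\top}$, with $0<x_{2\perp}<x_{2\top}<1$. We have $\rho_1^*(x)=\mathbb 1\{x_1>\zeta_1(x_2)\}$, where*
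$$\zeta_1(x_2)=\begin{cases}b_\perp(x_2),&x_2\in[0,x_{2\perp}],\\ b_\equiv(x_2),&x_2\in(x_{2\perp},x_{2\top}),\\ b_\top(x_2),&x_2\in[x_{2\top},1].\end{cases} \tag{4}$$
*Moreover, $\zeta_1(0)=\zeta_1(1)\le\zeta_1(x_2)$ for all $x_2$.*

*If $b'_\equiv$ is single-valued, the same conclusions hold for disease 2. That is, $\rho_2^*(x)=\mathbb 1\{x_2>\zeta_2(x_1)\}$, where $\zeta_2$ equals $b'_\perp,b'_\equiv,b'_\top$ on $[0,x_{1\perp}]$, $(x_{1\perp},x_{1\top})$, $[x_{1\top},1]$ respectively, and $\zeta_2(0)=\zeta_2(1)\le\zeta_2(x_1)$ for all $x_1$.*

The proviso on $b'_\equiv$ is automatic when $b_\equiv$ decreases strictly where finite. The original statement also presupposes it, since it uses this boundary as a function of $x_1$. Thus Theorem 4.4 contains all of Proposition 4.5 of Narter et al., without its unique-intersection hypothesis.

## 5. A Worked Example

This section is not used in the proof. It shows that the threshold form can fail without (M).

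Take $T_0=2$, samples at times $0$ and $1$, $\gamma_n=0.95$, $c_1=0.05$, $c_2=1.6$ and $\lambda=1$. Given the disease, let $T_n$ be uniform on $\{1,2\}$ and independent of the samples. Samples are conditionally i.i.d., with law $\mathcal N(0,1)$ when the disease is absent. When it is present, the law is $0.8\,\mathcal N(0,1)+0.2\,\mathcal N(\mu,1)$ for disease 1 and $\mathcal N(\mu,1)$ for disease 2. For $\mu>0$ the likelihood ratios are atomless and unbounded, so Assumption 3.1 holds.

Fix risks in $(0,0.95)$ and let $\mu\to\infty$. The probability of diagnosis on the first sample tends to $0$ for an absent disease, to $0.2$ for disease 1 when present, and to $1$ for disease 2 when present. At $x_2=0.8$, the expected costs tend to $0.05(1-0.6x_1)$ and $0.32$. Formula (5) below gives
$$100\,(\Delta_{2,1},\Delta_{4,1},\Delta_{4,3})\to(9x_1-5,\ 3-7x_1,\ 13x_1-5).$$
By Proposition 4.1, $G_1(0.4,0.8)>0>G_1(0.5,0.8)$ for large $\mu$, and these signs persist near the two points. Let $B$ be the cost of a policy maximizing $\kappa_a$ pointwise, so that $\lambda=1$ is a multiplier for (2). Then raising the risk of disease 1 can switch its screening off.

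## 6. Conclusion, Limitations, Future Research

The optimal threshold is the joint-screening boundary $b_\equiv$ clipped to the interval $[b_\top,b_\perp]$. Each of its two switching points is unique because it lies on both a non-increasing curve and a strictly increasing one. Like the original theorem, our result concerns two diseases and fixed schedules. We do not revisit the separate comparison with independent programs in Narter et al. It would be useful to find conditions on test accuracy that imply (M).

## A. Proofs of the Statements in Section 4

### A.1. The Payoffs and the Multiplier

Vectors are indexed by $t=1,\dots,T_0-1$, and vector inequalities hold in every coordinate. Let $C_n(x_n)$ be the expected cost of screening for disease $n$, and put
$$u_n(x_n)=\big(\mathbb P\{T_n>t\}\big)_t=\mathbf 1-x_nF_n,\qquad d_n(x_n)=\big(\mathbb P\{t_n^*<T_n\le t\}\big)_t .$$
The probabilities of surviving disease $n$ are $u_n$ without screening and $u_n+d_n\le\mathbf 1$ with screening. Assumption 3.1 gives $0<F_n<\mathbf 1$, and $d_n(x_n)>0$ for $x_n>0$.

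Let $\rho_n\in\{0,1\}$ indicate whether action $a$ screens for disease $n$. Since $r_{a,x}=\sum_{t=0}^{T_0-1}\mathbb P\{T^*>t\}$, independence gives
$$\kappa_a=1+\langle u_1+\rho_1d_1,\ u_2+\rho_2d_2\rangle-\lambda\rho_1C_1-\lambda\rho_2C_2. \tag{5}$$
By (1), diagnosis never occurs at risk $0$ and occurs on the first sample at risk $1$. Hence
$$d_n(0)=0,\quad C_n(0)>0,\qquad d_n(1)=F_n,\quad C_n(1)=0. \tag{6}$$

The value $V$ of (2) is a finite, concave, non-decreasing function of the budget. It therefore has a supergradient $\lambda\ge0$ at $B>0$. For optimal $q^*$ and any $q$,
$$R(q)-\lambda M(q)\le V(B)-\lambda B\le R(q^*)-\lambda M(q^*).$$
So $q^*$ uses only maximizers of $\kappa_a$, almost everywhere.

If $\lambda=0$, then by (5) screening for disease $n$ is strictly beneficial exactly when $x_n>0$, whatever the other decision. Then $b_\perp=b_\top=0$, and (4) holds with $\zeta_1=0$ and $x_{2\perp}=x_{2\top}=0$. Disease 2 is symmetric.

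### A.2. Proof of Proposition 4.1

By (5), $\Delta_{4,3}-\Delta_{2,1}=\Delta_{4,2}-\Delta_{3,1}=\langle d_1,d_2\rangle\ge0$.

- If $\kappa_3\ge\kappa_1$, then $\kappa_4\ge\kappa_2$. So $G_1=\Delta_{4,3}$, and $\Delta_{2,1}\le\Delta_{4,3}\le\Delta_{4,1}$.
- If $\kappa_3<\kappa_1$, then $G_1=\max\{\Delta_{2,1},\Delta_{4,1}\}$, and $\Delta_{4,1}<\Delta_{4,3}$.

The identity holds in both cases. ∎

### A.3. Proof of Lemma 4.2

Fix $x_2$. By (5), both $\Delta_{2,1}(s,x_2)$ and $\Delta_{4,3}(s,x_2)$ have the form
$$\phi_w(s)=\langle w,d_1(s)\rangle-\lambda C_1(s),$$
with the positive weights $w=u_2(x_2)$ and $w=(u_2+d_2)(x_2)$ respectively. This function is continuous, and $\phi_w(0)<0<\phi_w(1)$ by (6). Let $\beta\in(0,1)$ be any zero.

**Dividing by the risk.** Conditioning on $\Theta_1$, write
$$d_1(s)=s\,e(s),\qquad C_1(s)=s\,k_1(s)+(1-s)k_0(s).$$
The conditional laws do not depend on $s$, and on each sample path raising $s$ can only make (1) hold sooner. So $e$ is non-decreasing, while the conditional costs $k_0,k_1\ge0$ are non-increasing. Each of the three terms of
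$$\frac{\phi_w(s)}{s}=\langle w,e(s)\rangle-\lambda k_1(s)-\lambda\Big(\frac1s-1\Big)k_0(s), \tag{7}$$
taken with its sign, is therefore non-decreasing on $(0,1]$.

Also $k_0(\beta)>0$. Otherwise the first sample would almost surely trigger diagnosis under $\Theta_1=0$, and by absolute continuity under $\Theta_1=1$. That would give $C_1(\beta)=0$ and $\phi_w(\beta)>0$.

Thus the last term of (7) is strictly larger at every $s>\beta$ than at $\beta$, so $\phi_w$ is positive to the right of any zero. The zero $\beta=\beta(w)$ is therefore unique, and $\phi_w(s)\sim s-\beta(w)$. This gives the sign statements, with
$$b_\perp=\beta(u_2),\qquad b_\top=\beta(u_2+d_2).$$
Both functions are continuous because their graphs, being zero sets of continuous gaps, are compact.

**Comparing weights.** If $w\le w'$, then $\phi_{w'}(\beta(w))=\langle w'-w,d_1(\beta(w))\rangle\ge0$. Hence $\beta(w')\le\beta(w)$, strictly if $w<w'$.

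Since $u_2$ strictly decreases, $b_\perp$ strictly increases. Finally, $u_2\le u_2+d_2\le\mathbf 1=u_2(0)$. The first inequality is strict for $x_2>0$, and by (6) the second is an equality at $x_2=0$ and $x_2=1$. Applying $\beta$ gives (3). ∎

### A.4. Proof of Lemma 4.3

By Lemma 4.2, $\Delta_{4,1}=\Delta_{4,3}+\Delta_{3,1}$ is negative at $(0,0)$ and positive at $(1,1)$. If $b_\equiv(x_2)$ is infinite or equals $x_1$, the claim holds by definition.

Suppose $b_\equiv(x_2)$ is finite and $x_1>b_\equiv(x_2)$. A zero $y\ge x$ of $\Delta_{4,1}$ would satisfy $y_2\ge x_2$ and $b_\equiv(y_2)=y_1>b_\equiv(x_2)$, contradicting (M). So the segment from $x$ to $(1,1)$ contains no zero, and $\Delta_{4,1}(x)>0$. If $x_1<b_\equiv(x_2)$, the same argument on the segment to $(0,0)$ gives $\Delta_{4,1}(x)<0$. ∎

### A.5. Proof of Theorem 4.4

**The threshold.** Taking signs commutes with maxima and minima. Proposition 4.1 and the two lemmas therefore give
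$$G_1(x)\sim x_1-\zeta_1(x_2),\qquad\text{where}\quad\zeta_1:=\min\{b_\perp,\max\{b_\equiv,b_\top\}\}. \tag{8}$$
So $\rho_1^*=\mathbb 1\{x_1>\zeta_1(x_2)\}$, and $G_1$ vanishes only on a null set. By (3), $\zeta_1$ is $b_\equiv$ clipped to $[b_\top,b_\perp]$.

**The two intersections.** For $b\in\{b_\perp,b_\top\}$, the function $h_b(x_2)=\Delta_{4,1}(b(x_2),x_2)$ is continuous, and $h_b\sim b-b_\equiv$ by Lemma 4.3. On the graph of $b_\top$ we have $\kappa_4=\kappa_3$, hence $\Delta_{4,1}=\Delta_{3,1}$. Lemma 4.2 for disease 2 then gives
$$b_\top(x_2)-b_\equiv(x_2)\ \sim\ x_2-b'_\perp\big(b_\top(x_2)\big). \tag{9}$$
As $0<b'_\perp<1$, (9) and (3) yield
$$b_\equiv(0)>b_\top(0)=b_\perp(0),\qquad b_\equiv(1)<b_\top(1)\le b_\perp(1).$$
So both functions $h_b$ are negative at $0$ and positive at $1$, and each has a zero. At any zero, $b_\equiv=b$ is finite. Each zero is unique by (M):

- For $b=b_\perp$, the difference $b_\perp-b_\equiv$ is strictly increasing where finite.
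- For $b=b_\top$, (9) shows that a zero solves $x_2=b'_\perp(b_\equiv(x_2))$, whose right side is non-increasing where defined.

Call these zeros $x_{2\perp},x_{2\top}\in(0,1)$. By continuity of $h_b$,
$$b_\perp(x_2)-b_\equiv(x_2)\sim x_2-x_{2\perp},\qquad b_\top(x_2)-b_\equiv(x_2)\sim x_2-x_{2\top}. \tag{10}$$
At $x_{2\top}$ we have $b_\equiv=b_\top<b_\perp$, so $x_{2\perp}<x_{2\top}$. Substituting (10) into (8) gives (4). By (3),
$$\zeta_1(0)=b_\perp(0)=b_\top(1)=\zeta_1(1)\le b_\top(x_2)\le\zeta_1(x_2).$$

**The second disease.** By (M), two zeros $y,z$ of $\Delta_{4,1}$ with $y_1<z_1$ satisfy $y_2>z_2$. So $b'_\equiv$, being single-valued, is decreasing where finite. This is (M) with the diseases exchanged, and the argument above applies. ∎
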